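# Block action projection methods with underrelaxation: a short convergence proof using a single subsequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Pierro and Helou Neto minimize a sum of differentiable convex functions over an intersection of closed convex sets in $\mathbb R^p$ by alternating a cycle of gradient steps with a cycle of projections. We give a short proof of their main theorem: if the relaxation parameters are positive, tend to zero and have a divergent sum, and the problem has a solution, then a bounded sequence of iterates approaches the solution set. Feasibility and optimality both follow from one inequality along one subsequence, with no division into cases.

*Keywords:* projection methods; incremental gradients; underrelaxation; constrained optimization

## 1. Introduction

Consider the problem

$$
\text{minimize } f(x):=\sum_{l=1}^m f_l(x)\qquad\text{subject to } x\in C:=\bigcap_{i=1}^n C_i, \tag{1}
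$$

where the functions $f_l:\mathbb R^p\to\mathbb R$ are convex and differentiable and the sets $C_i\subset\mathbb R^p$ are nonempty, closed and convex. We write $f^*$ for the optimal value, $X^*$ for the solution set and $d_{X^*}$ for the distance to it.

The method of De Pierro and Helou Neto (2009), given in (3) below, takes a gradient step for each $f_l$ and then projects onto each $C_i$. The gradient steps use relaxation parameters satisfying

$$
\lambda_k>0,\qquad \lambda_k\to0,\qquad \sum_{k=0}^\infty\lambda_k=\infty. \tag{2}
$$

Their Theorem 1 states that $d_{X^*}(x_k)\to0$ and $f(x_k)\to f^*$ whenever the iterates $x_k$ are bounded and $X^*$ is nonempty and bounded. Our purpose is to simplify its proof. The argument does not need $X^*$ to be bounded, an improvement first obtained, to our knowledge, by Xu and Roshchina (2019).

Section 2 reviews the earlier arguments. Section 3 describes the method and derives the one inequality we need. Section 4 proves the theorem and then gives a separate condition for boundedness of the iterates. Section 5 has some closing remarks.

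## 2. Feasibility and optimality in earlier proofs

The iterates need not be feasible, so $f(x_k)-f^*$ can have either sign. The original proof deals with this in two stages. First, a compactness lemma and an argument by cases show that the distance from $x_k$ to $C$ tends to zero. Second, an incremental gradient estimate of Nedić and Bertsekas (2001) is combined with another argument by cases and with a continuity property of the sublevel sets of $f$.

The same two stages appear in the operator framework of Helou Neto and De Pierro (2009) and, for bilevel problems, in Helou and Simões (2017). The closest later work is Xu and Roshchina (2019), which also covers subgradients and other arrangements of the projections. It establishes asymptotic feasibility, then the Nedić–Bertsekas estimate, then $\liminf f(x_k)=f^*$, and it finishes with two cases according to the size of $f(x_k)$. For a single gradient step combined with a nonexpansive map that has a bounded fixed point set, see Ogura and Yamada (2003).

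### 2.1. Choosing the right iterations

It is a known idea to examine only those iterations at which the distance to the target fails, or nearly fails, to decrease. We take it from Maingé (2008) and Saejung and Yotkaew (2012). Related arguments for hierarchical minimization are due to Cabot (2005) and Solodov (2007). Ordinarily one treats separately the case in which the distance is eventually monotone and the case in which it is not.

Two observations shorten the argument here. First, we weight the excess of the squared distance over a threshold by $\lambda_0+\dots+\lambda_{k-1}$. The iterations at which this product is positive and has just increased are the ones we need, whether or not the distance is monotone. Second, along a convergent subsequence the whole gradient cycle collapses to one point, so continuity replaces the Nedić–Bertsekas estimate. Asymptotic feasibility of the full sequence is then never needed as a preliminary step.

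## 3. The underrelaxed method and a basic inequality

Let $P_i$ be the orthogonal projection onto $C_i$. Starting from any $x_0\in\mathbb R^p$, the method is

$$
\begin{aligned}
x_{k,0}&:=x_k, & x_{k,l}&:=x_{k,l-1}-\lambda_k\nabla f_l(x_{k,l-1}), && l=1,\dots,m,\\
s_{k,0}&:=x_{k,m}, & s_{k,i}&:=P_i(s_{k,i-1}), && i=1,\dots,n,\\
x_{k+1}&:=s_{k,n}.
\end{aligned} \tag{3}
$$

We use two textbook facts. The projection satisfies $\langle x-P_i(x),\,P_i(x)-y\rangle\ge0$ for all $x\in\mathbb R^p$ and $y\in C_i$. A differentiable convex function on $\mathbb R^p$ has a continuous gradient (Rockafellar, 1970, Corollary 25.5.1).

Define

$$
g_k:=\sum_{l=1}^m\nabla f_l(x_{k,l-1}),\qquad R_k:=\sum_{i=1}^n\|s_{k,i}-s_{k,i-1}\|^2 ,
$$

so that $s_{k,0}=x_k-\lambda_kg_k$. The next lemma is the standard inequality for projections, summed over one cycle.

**Lemma 1.** *For every $y\in C$ and every $k$,*

$$
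R_k+\|x_{k+1}-y\|^2\le\|x_k-y\|^2-2\lambda_k\langle g_k,x_k-y\rangle+\lambda_k^2\|g_k\|^2. \tag{4}
$$

**Proof:** Since $\langle s_{k,i-1}-s_{k,i},\,s_{k,i}-y\rangle\ge0$, we have

$$
\|s_{k,i}-s_{k,i-1}\|^2+\|s_{k,i}-y\|^2\le\|s_{k,i-1}-y\|^2 .
$$

Sum over $i$ and expand $\|s_{k,0}-y\|^2=\|x_k-y-\lambda_kg_k\|^2$. $\blacksquare$

## 4. Convergence analysis

**Theorem 1.** *Suppose that (2) holds, that $X^*$ is nonempty and that the sequence $\{x_k\}$ generated by (3) is bounded. Then*

$$
d_{X^*}(x_k)\to0\qquad\text{and}\qquad f(x_k)\to f^*.
$$

**Proof:** Let $y_k$ be a point of the closed set $X^*$ nearest to $x_k$, and put $a_k:=\|x_k-y_k\|^2$ and $t_k:=\sum_{j<k}\lambda_j$. The sequences $\{a_k\}$ and $\{y_k\}$ are bounded, and $t_k\to\infty$.

Suppose that $\limsup a_k>\varepsilon>0$. Then $b_k:=t_k(a_k-\varepsilon)$ is unbounded above, so $b_{k+1}>\max\{b_k,0\}$ for infinitely many $k$. For these $k$,

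$$
a_{k+1}>\varepsilon\qquad\text{and}\qquad t_{k+1}(a_k-a_{k+1})=b_k-b_{k+1}+\lambda_k(a_k-\varepsilon)<\lambda_ka_k. \tag{5}
$$

Take limits along a subsequence of these indices on which $x_k\to\bar x$ and $y_k\to\bar y\in X^*$. Because $\lambda_k\to0$ and the gradients are continuous, induction on $l$ gives $x_{k,l}\to\bar x$. Hence $s_{k,0}\to\bar x$ and $g_k\to\nabla f(\bar x)$. Now (4) with $y=y_k$, the bound $a_{k+1}\le\|x_{k+1}-y_k\|^2$ and (5) give

$$
0\le\frac{R_k}{\lambda_k}\le\frac{a_k}{t_{k+1}}-2\langle g_k,x_k-y_k\rangle+\lambda_k\|g_k\|^2\;\longrightarrow\;2\langle\nabla f(\bar x),\bar y-\bar x\rangle\le2\,[f^*-f(\bar x)], \tag{6}
$$

where the last inequality is the convexity of $f$.

From (6) we read off that $f(\bar x)\le f^*$ and that $R_k\to0$. The latter means that each $s_{k,i}\in C_i$ has the same limit $\bar x$ as $s_{k,0}$, so $\bar x\in C$. Thus $\bar x\in X^*$, and $a_{k+1}\le\|s_{k,n}-\bar x\|^2\to0$, contradicting (5).

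Therefore the full sequence $\{a_k\}$ tends to zero. All cluster points of the bounded sequence $\{x_k\}$ then lie in $X^*$, and $f(x_k)\to f^*$ by continuity. $\blacksquare$

**Remark 1.** It is enough to assume $C\ne\emptyset$ in place of $X^*\neq\emptyset$. Fix $z\in C$ and repeat the proof of $a_k\to0$ with $\{x\in C: f(x)\le f(z)\}$ in place of $X^*$ and $f(z)$ in place of $f^*$. Every cluster point of $\{x_k\}$ lies in this set. Since $z$ is arbitrary, every cluster point solves (1).

**Remark 2.** The theorem also holds for arbitrary convex functions $f_l:\mathbb R^p\to\mathbb R$, with subgradients $v_{k,l}\in\partial f_l(x_{k,l-1})$ in (3) and $g_k:=\sum_l v_{k,l}$, as in Xu and Roshchina (2019). Such functions are continuous, and their subgradients are bounded on bounded sets (Rockafellar, 1970, Theorems 10.1 and 24.7). So $x_{k,l}\to\bar x$ as before, and we may choose the subsequence so that also $v_{k,l}\to v_l$. Passing to the limit in the subgradient inequalities gives $\langle\sum_l v_l,\bar y-\bar x\rangle\le f^*-f(\bar x)$. Hence (6) holds with $\sum_l v_l$ in place of $\nabla f(\bar x)$.

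The rest of this section is not part of the proof of Theorem 1. To guarantee bounded iterates, De Pierro and Helou Neto (2009, Proposition 2) assume bounded gradients and a growth condition on $f$ over the whole space. That condition makes $X^*$ nonempty and bounded. Lemma 1, with a standard recession argument, shows that this consequence suffices.

**Proposition 1.** *Suppose that $X^*$ is nonempty and bounded, that $0<\lambda_k\to0$, and that the vectors $\nabla f_l(x_{k,l-1})$ in (3) are bounded uniformly in $k$ and $l$. Then $\{x_k\}$ is bounded.*

**Proof:** After a translation, $0\in X^*$. If $\{x_k\}$ is unbounded, take limits along the indices $k$ at which $\|x_{k+1}\|$ exceeds all earlier norms. By (4) with $y=0$, we have $\|x_{k+1}\|\le\|x_k-\lambda_kg_k\|$, so $r_k:=\|x_k\|\to\infty$. Passing to a subsequence, we may assume that $x_k/r_k\to u$, with $\|u\|=1$, and that $\nabla f_l(x_{k,l-1})\to v_l$. Since $\|x_{k+1}\|>\|x_k\|$, (4) gives

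$$
0\le\frac{R_k}{\lambda_kr_k}\le-2\Big\langle g_k,\frac{x_k}{r_k}\Big\rangle+\frac{\lambda_k\|g_k\|^2}{r_k}\;\longrightarrow\;-2\sum_{l=1}^m\langle v_l,u\rangle .
$$

Hence $\sum_l\langle v_l,u\rangle\le0$ and $R_k/r_k\to0$. It follows that all the points $x_{k,l}/r_k$ and $s_{k,i}/r_k$ tend to $u$.

Fix $\tau>0$ and put $\theta_k:=\tau/r_k$, which is eventually less than $1$. By convexity, $\theta_ks_{k,i}\in C_i$ for $i\geq1$, and

$$
f_l(\theta_kx_{k,l-1})-f_l(0)\le\theta_k\,[f_l(x_{k,l-1})-f_l(0)]\le\langle\nabla f_l(x_{k,l-1}),\theta_kx_{k,l-1}\rangle .
$$

In the limit, $\tau u\in C$ and $f(\tau u)-f^*\le\tau\sum_l\langle v_l,u\rangle\le0$. So $\tau u\in X^*$ for every $\tau>0$, contradicting the boundedness of $X^*$. $\blacksquare$

## 5. Concluding remarks and further directions

The proof of Theorem 1 rests on the selection (5) and the chain of inequalities (6). The selection uses only $t_k\to\infty$, and (6) uses the convexity of $f$ but not that of its summands. The theorem therefore also holds for continuously differentiable functions $f_l$ whose sum is convex.

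The argument relies on compactness in $\mathbb R^p$. It gives no rate and, when $X^*$ has more than one point, does not show that $\{x_k\}$ itself converges. It would be natural to try the same selection with approximate projections and with Bregman distances.
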